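# How the Cone Sizes Limit the Local Rate of a Smoothing Quasi-Newton Method for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing Broyden method of Gui, Hu, and Zhu on a product of second-order cones of dimensions $n_1\ge\dots\ge n_r\ge3$ with sum $n$. The solution is assumed strictly complementary and well conditioned, and the method starts within a small distance $\rho$ of it, with the exact Jacobian. First, we bound the error in terms of the cone sizes. For one cone the method is 16-step quadratically convergent, uniformly in the dimension. Second, we prove a lower bound for all randomized algorithms that use products with the constraint matrix and its transpose, and solves with the initial Jacobian. For $r\ge2$ cones of equal size $l$ and $k\le n/144$, the best worst-case error after $k$ such calls is $\rho\,(\Theta(\rho)\min\{1,\sqrt{l/k}\})^k$, and Broyden's method attains it. Finally, for arbitrary cone sizes we determine, up to an absolute constant factor, the number of calls needed for any given accuracy.

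## 1. Introduction

A linear second-order cone program (SOCP) and its dual have the form

$$
\begin{array}{llll}
\min & c^Tx & \qquad\max & b^Ty\\
\text{s.t.} & Ax=b,\ x\in K, & \qquad\text{s.t.} & A^Ty+z=c,\ z\in K,
\end{array}\tag{1}
$$

where $A\in R^{m\times n}$ and

$$
K=K^{n_1}\times\dots\times K^{n_r},\qquad K^l=\{(x_0;\bar x)\in R\times R^{l-1}\mid x_0\ge\|\bar x\|\}.\tag{2}
$$

Throughout, $n_1\ge\dots\ge n_r\ge3$, and $\|\cdot\|$ is the Euclidean or spectral norm.

In [1], the Karush-Kuhn-Tucker conditions of (1) were turned into an equation $F(u)=0$ by the smoothed Fischer-Burmeister function of [2]. The equation was solved by Broyden's method with a mixture of the line searches of [3, 4]. That paper states superlinear convergence without a rate, and concludes from experiments that the method works well whether $K$ is one cone or several. We ask how fast the method is, and whether another method with the same resources can be faster. The answer depends on how $K$ is partitioned.

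Several upper bounds for Broyden's method are known. Local superlinear convergence was proved in [5]. In [6], a rate $(O(1)/\sqrt k)^k$ was obtained when the initial matrix error is small in the Frobenius norm. Gay [7] proved $2N$-step quadratic convergence in $N$ unknowns. Mannel [8] replaced $N$ by the number of nonlinear equations when the affine rows are initialized exactly, which gives $2n$ steps for (1). It is also known that a single-cone SOCP can be solved in closed form [9].

Lower bounds for solving linear systems by matrix-vector products are classical for deterministic algorithms [10]. Randomized algorithms were treated in [11–13]. For well-conditioned systems with transposed products allowed, the high-accuracy bounds of [12, 13] need a dimension at least quadratic in the number of products. To resolve the cone sizes we need a dimension proportional to that number, and we must also allow solves with a Jacobian. We use the device of conditioning a random matrix on past queries, as in [11, 12], together with a volume estimate.

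Our results concern strictly complementary, well-conditioned solutions and starting points within a small distance $\rho$, as specified in (H1)–(H3) below. A *call* is one product with each of $A$ and $A^T$, or one solve with $F'(u_0)$. Put

$$
p=2(n-n_1)+8,\qquad n_*=\min\{n_1,p\},\qquad j(k)=\min\{j\mid n_1+\dots+n_j\ge k\},\tag{3}
$$

with $j(k)=r$ for $k>n$. The constants $C$ and $c_0$ below do not depend on $m$ or $K$.

1. Started with $B_0=F'(u_0)$, the method of [1] has error at most $\rho(C\rho\min\{1,\sqrt{n_*/k}\})^k$ after $k$ steps. It is also $2p$-step quadratically convergent (Theorems 5 and 6).
2. Every randomized algorithm making $k\le(n-n_1)/72$ calls has worst-case error at least $\rho(c_0\rho/\sqrt{j(36k)})^k$ (Theorem 9). For two or more equal cones, this matches the first bound up to a constant in the base.
3. The optimal number of calls for accuracy $\varepsilon$ lies between $k^*/72$ and $9k^*$. Here $k^*$ is the smaller of $n-n_1+1$ and the least $k\ge1$ with $\rho(\rho/\sqrt{j(k)})^k\le\varepsilon$ (Theorem 12).

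In particular, on one cone the method needs $O(\log\log(1/\varepsilon))$ steps in every dimension. On two equal cones it can converge only linearly for a number of steps proportional to $n$, and no change of line search or secant update prevents this. Global convergence is not considered here.

## 2. Preliminaries and Algorithm

In this section we state the hypotheses, the algorithm, and the class of competing algorithms.

On a single block, the Jordan product is $x\circ z=(x^Tz;\,x_0\bar z+z_0\bar x)$, with identity $e=(1;0)$. The spectral values of $x$ are $x_0\pm\|\bar x\|$. Every subspace containing $e$ is closed under products and under square roots of cone elements. It is isometrically isomorphic to the algebra of its own dimension. For $u=(x,y,z,\mu)$, define

$$
\varphi(x,z,\mu)=x+z-\sqrt{x^2+z^2+2\mu^2e},\qquad
F(u)=\begin{pmatrix}Ax-b\\A^Ty+z-c\\\varphi(x,z,\mu)\\\mu\end{pmatrix},\tag{4}
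$$

where $\varphi$ acts blockwise. By [2], the zeros of $F$ are the KKT points of (1), with $\mu=0$. A block of $\varphi$ is smooth wherever $x^2+z^2+2\mu^2e$ is interior to the cone.

Fix $\kappa\ge5$. Let $\mathcal P(K,\kappa,\rho)$ be the class of instances $(A,b,c,u_0)$, with any $m$ and with $u_0=(x^0,y^0,z^0,\mu^0)$, that satisfy the following.

**(H1)** $F$ has a zero $u^*=(x^*,y^*,z^*,0)$, and the spectral values of every block $x_i^*+z_i^*$ lie in $[1/\kappa,\kappa]$.

**(H2)** $J=F'(u^*)$ satisfies $\|J\|\le\kappa$ and $\|J^{-1}\|\le\kappa$.

**(H3)** $\|u_0-u^*\|\le\rho$ and $\sqrt r\,|\mu^0|\le\rho$.

The zero set is convex and $u^*$ is isolated, so $u^*$ is unique. In [1] only full row rank of $A$ is assumed. That alone gives neither a unique solution nor differentiability of $F$, so we use none of the convergence statements of [1]. Lower bounds for $\mathcal P$ hold for every larger class.

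**Proposition 1.** *There are $\theta,L>0$, depending only on $\kappa$, with the following property. Let $x^*,z^*\in K^l$ satisfy $x^*\circ z^*=0$, and let the spectral values of $x^*+z^*$ lie in $[1/\kappa,\kappa]$. Then the single-block function $\varphi$ is smooth, with $\|\varphi''\|\le L$, on the closed ball of radius $\theta$ about $(x^*,z^*,0)$.*

*Proof.* For $l=9$ these centers form a compact set. The function $\varphi$ is smooth near this set because $(x^*)^2+(z^*)^2=(x^*+z^*)^2$. This gives $\theta$ and $L$.

For general $l$, take a center, a point of the ball, and two directions. Together they involve eight vectors of $R^l$. With $e$, these span a subalgebra of dimension at most 9, which embeds isometrically in the algebra $R^9$. The embedding preserves spectral values and commutes with $\varphi$, so the same constants apply. □

For $v=(\xi,\eta,\zeta,\nu)$, put

$$
\|v\|_*=(\|v\|^2+r\nu^2)^{1/2},\qquad \psi(v)=J^{-1}F(u^*+v)-v .
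$$

Let $u,u'$ be within $\theta$ of $u^*$ in the norm $\|\cdot\|_*$. The matrix $F'(u)-F'(u')$ vanishes outside the rows of $\varphi$. By Proposition 1, its $r$ block rows $\Delta_i$ satisfy

$$
\sum_i\|\Delta_i\|^2\le L^2\|u-u'\|_*^2.\tag{5}
$$

Each $\Delta_i$ has at most $n_1$ rows. Hence, with $\Lambda=\kappa L$,

$$
\|\psi'(v)\|\le\Lambda\|v\|_*,\qquad \|\psi'(v)\|_F\le\sqrt{n_1}\,\Lambda\|v\|_*\qquad(\|v\|_*\le\theta).\tag{6}
$$

We also need the finite termination theorem of Gay.

**Proposition 2** (see [7]). *Apply Broyden's method with unit steps to a nonsingular linear system in $N$ unknowns. If all its matrices are nonsingular, it reaches the solution in at most $2N$ steps.*

The following is the algorithm of [1], with the initial matrix specified.

**Algorithm A.**

*Step 0.* Choose $\lambda\in(0,1)$ and $\sigma>0$. Set $B_0=F'(u_0)$ and $k=0$.

*Step 1.* If $F(u_k)=0$, stop, and regard all later iterates as equal to $u_k$. Otherwise solve $B_kd_k=-F(u_k)$.

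*Step 2.* Take $\alpha_k=1$ if

$$
\|F(u_k+d_k)\|\le\lambda\|F(u_k)\|-\sigma\|d_k\|^2.\tag{7}
$$

*Step 3.* If (7) fails, obtain $\alpha_k$ from the mixed line search of [1].

*Step 4.* Put $s_k=\alpha_kd_k$, $u_{k+1}=u_k+s_k$, and

$$
B_{k+1}=B_k+\frac{(F(u_{k+1})-F(u_k)-B_ks_k)s_k^T}{\|s_k\|^2}.\tag{8}
$$

Increase $k$ and return to Step 1.

Set $C=14\Lambda$ and $c_0=10^{-8}$. In the rest of the paper we assume

$$
0<\rho\le\min\{\theta/2,\ c_0,\ C^{-2}\},\qquad (2\kappa C+4\sigma)\rho\le\frac{\lambda}{2\kappa}.\tag{9}
$$

This restriction does not involve $m$ or $K$, and it implies $C\rho\le1/2$.

A competing algorithm is given $K,\kappa,\rho,b,c,u_0$. It may use randomness and arbitrary measurable computations. It learns about $A$ through adaptive calls of two kinds:

- **(O1)** given $(\xi,\eta)$, the call returns $A\xi$ and $A^T\eta$;
- **(O2)** given $w$, the call returns $F'(u_0)^{-1}w$.

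Each of $F(u)$, $F'(u)s$, and $F'(u)^Ts$ costs one call. The vector $R(u)=F(u)-B_0u$ can be computed without $A$, so

$$
B_0^{-1}F(u)=u+B_0^{-1}R(u)\tag{10}
$$

also costs one call. The model thus covers Broyden's methods started from $I$ or $F'(u_0)$ with any line search, Anderson acceleration, and Newton-Krylov methods preconditioned by $F'(u_0)$. It does not allow a second factorization involving $A$.

Let $\mathrm{err}_k$ be the infimum of the numbers $\varepsilon$ with the following property: some algorithm with at most $k$ calls returns, on every instance of $\mathcal P(K,\kappa,\rho)$, a point within $\varepsilon$ of $u^*$ with probability at least $1/2$.

## 3. Local Convergence Rate

In this section we bound the error of Algorithm A on a fixed instance of $\mathcal P(K,\kappa,\rho)$. Write

$$
v_k=u_k-u^*,\qquad E_k=J^{-1}B_k-I,\qquad \tau_k=\frac{\|E_kd_k\|}{\|d_k\|},\qquad \beta_k=2^{1-k}\Lambda\rho .
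$$

Note that $7\beta_0=C\rho\le1/2$.

**Lemma 3.** *There are subspaces $\mathcal V\subset\mathcal U$ such that $\dim\mathcal V\le p$, $v_0\in\mathcal U$, $\psi(\mathcal U)\subset\mathcal V$, and $E_0\mathcal U\subset\mathcal V$. Every vector of $\mathcal V$ has last coordinate zero.*

*Proof.* Let $W_0\subset R^n$ be spanned by the coordinate vectors of blocks $2,\dots,r$ and by the first-block vectors $e,x_1^*,z_1^*,x_1^0,z_1^0$. Since $x_1^*\circ z_1^*=0$, the tails $\bar x_1^*,\bar z_1^*$ are linearly dependent. Thus $\dim W_0\le n-n_1+4$.

Let $P_A$ be the orthogonal projector onto $\ker A$, and put $W=W_0+P_AW_0$. Then $\dim W\le p$ and $P_AW\subset W$. Moreover, $W=W_1\times R^{n-n_1}$ for a subspace $W_1$ containing $e$. Hence $\varphi(W\times W\times R)\subset W$. Define

$$
\mathcal U=W\times R^m\times W\times R,\qquad \mathcal V=J^{-1}(\{0\}\times\{0\}\times W\times\{0\}).
$$

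Clearly $v_0\in\mathcal U$, and the last coordinate vanishes on $\mathcal V$. For $v\in\mathcal U$, the vector $F(u^*+v)-Jv$ has its third component in $W$ and its other components zero. So $\psi(\mathcal U)\subset\mathcal V$, and differentiation at $v_0$ gives $E_0\mathcal U\subset\mathcal V$.

It remains to show $\mathcal V\subset\mathcal U$. By (H2), $A$ has full row rank. Let $Y=\{\eta\mid A^T\eta\in W\}$. Since $W=(W\cap\ker A)\oplus(W\cap\operatorname{range}A^T)$, we have $\dim Y=\dim AW$. The injective map $J$ sends $W\times Y\times W\times R$ into $AW\times W\times W\times R$, and therefore onto it. Hence $\mathcal V\subset W\times Y\times W\times R\subset\mathcal U$. □

**Lemma 4.** *Until Algorithm A stops, $\alpha_k=1$, $\|E_k\|\le1/4$, $s_k\in\mathcal U$, $v_{k+1}\in\mathcal V$, $E_k\mathcal U\subset\mathcal V$, and*

$$
\|v_{k+1}\|\le(2\tau_k+\beta_k)\|v_k\|\le C\rho\|v_k\|.\tag{11}
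$$

*Proof.* We use induction on the statements

$$
v_k\in\mathcal U,\quad E_k\mathcal U\subset\mathcal V,\quad \|v_k\|\le2^{-k}\rho,\quad \|v_k\|_*\le2^{1-k}\rho,\quad \|E_k\|\le\beta_0+\sum_{i<k}\beta_i .
$$

They hold for $k=0$ by (H3), (6), and Lemma 3. Assume them for $k$. Then $\|E_k\|\le3\beta_0\le1/4$ and $\|\psi(v_k)\|\le\beta_k\|v_k\|$. So $d_k=-(I+E_k)^{-1}(v_k+\psi(v_k))$ lies in $\mathcal U$ and satisfies $\|d_k\|\le2\|v_k\|$. Furthermore,

$$
v_k+d_k=-E_kd_k-\psi(v_k)\in\mathcal V,\tag{12}
$$

and this vector has norm at most $(2\tau_k+\beta_k)\|v_k\|\le7\beta_0\|v_k\|$. The two norms agree on $\mathcal V$. By (H2) and (6),

$$
\|F(u_k+d_k)\|+\sigma\|d_k\|^2\le(2\kappa C+4\sigma)\rho\|v_k\|,\qquad \|F(u_k)\|\ge\frac{\|v_k\|}{2\kappa}.
$$

Thus (9) gives (7). Hence $s_k=d_k$, and (11) holds.

Let $Q_k$ be the orthogonal projector onto the line through $s_k$. Formula (8) becomes

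$$
E_{k+1}=E_k(I-Q_k)+\frac{(\psi(v_{k+1})-\psi(v_k))s_k^T}{\|s_k\|^2}.\tag{13}
$$

The last term has range in $\mathcal V$ and, by (6), norm at most $\beta_k$. This completes the induction. □

The next proof applies the Frobenius norm argument of [5, 6] on the subspace $\mathcal U$.

**Theorem 5.** *Under (H1)–(H3) and (9), Algorithm A satisfies*

$$
\|u_k-u^*\|\le\rho\left(C\rho\min\{1,\sqrt{n_*/k}\}\right)^k\qquad(k\ge1).\tag{14}
$$

*The iterate $u_k$ can be computed with $k$ calls, so the same bound holds for $\mathrm{err}_k$.*

*Proof.* We may assume $v_k\ne0$. Let $\phi_i$ be the Frobenius norm of $E_i$ restricted to $\mathcal U$. By (6), $\phi_0^2\le n_1\beta_0^2$. The restriction of $E_0$ has rank at most $p$, so also $\phi_0^2\le p\beta_0^2$.

Evaluating (13) on an orthonormal basis of $\mathcal U$ that contains $s_i/\|s_i\|$ gives $\phi_{i+1}^2\le\phi_i^2-\tau_i^2+\beta_i^2$. Therefore

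$$
\sum_{i<k}(2\tau_i+\beta_i)^2\le8\left(n_*+\tfrac43\right)\beta_0^2+\tfrac83\beta_0^2\le25n_*\beta_0^2 .
$$

By (11) and the arithmetic-geometric mean inequality, $\|v_k\|\le\rho(5\beta_0\sqrt{n_*/k})^k$. Also $\|v_k\|\le\rho(C\rho)^k$, and (14) follows.

Finally, all steps are unit steps. Multiplying (8) by $B_0^{-1}$ shows that $u_k$ is determined by $u_0$ and the vectors $B_0^{-1}F(u_i)$ with $i<k$. By (10), these cost $k$ calls. □

For the next theorem we follow Gay's comparison with a linear iteration [7], keeping track of the constant.

**Theorem 6.** *Under (H1)–(H3) and (9), Algorithm A satisfies*

$$
\|u_{k+2p}-u^*\|\le25^p\Lambda\|u_k-u^*\|^2\qquad(k\ge1).
$$

*For $r=1$, this is 16-step quadratic convergence with a constant depending only on $\kappa$.*

*Proof.* Assume $v_{k+2p}\ne0$ and put $a=\|v_k\|$. For $i\ge k$, the vectors $v_i,s_i$ lie in $\mathcal V$ and $\|v_i\|\le a$. We restrict all operators to $\mathcal V$.

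Run Broyden's method on the equation $v=0$ in $\mathcal V$, starting from $\hat v_k=v_k$ and $\hat E_k=E_k$:

$$
\hat s_i=-(I+\hat E_i)^{-1}\hat v_i,\qquad \hat v_{i+1}=\hat v_i+\hat s_i,\qquad \hat E_{i+1}=\hat E_i(I-\hat Q_i).
$$

Here $\hat Q_i$ projects onto the span of $\hat s_i$. Since $\|\hat E_i\|\le1/4$, Proposition 2 gives $\hat v_{k+2p}=0$. Set

$$
D_i=\|v_i-\hat v_i\|+\|E_i-\hat E_i\|\,\|v_i\|+\Lambda a^2 .
$$

The inverses of $I+E_i$ and $I+\hat E_i$ have norm at most $4/3$, and $\|\psi(v_i)\|\le\Lambda a^2$. Thus the identity

$$
s_i-\hat s_i=-(I+E_i)^{-1}\psi(v_i)+\left[(I+\hat E_i)^{-1}-(I+E_i)^{-1}\right]v_i-(I+\hat E_i)^{-1}(v_i-\hat v_i)
$$

gives $\|s_i-\hat s_i\|\le2D_i$.

We also have $\|Q_i-\hat Q_i\|\le\|s_i-\hat s_i\|/\|s_i\|$ and $\|v_{i+1}\|\le\|v_i\|/2\le\|s_i\|$. The last term of (13) has norm at most $\Lambda a$. Consequently,

$$
\|E_{i+1}-\hat E_{i+1}\|\,\|v_{i+1}\|\le\|E_i-\hat E_i\|\,\|v_i\|+\tfrac12D_i+\Lambda a^2 .
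$$

It follows that $D_{i+1}\le5D_i$. Since $D_k=\Lambda a^2$ and $\|v_{k+2p}\|\le D_{k+2p}$, the claim holds. □

## 4. Lower Bound and Optimality

In this section we construct a random family of programs, prove the lower bound on it, and then match that bound.

In block $i$, write $x_i=(\xi_0;\xi_1;t_i)$ with $t_i\in R^{n_i-2}$. We use the orthonormal coordinates $(a_i,a_i',t_i)$, where

$$
a_i=\frac{\xi_0+\xi_1}{\sqrt2},\qquad a_i'=\frac{\xi_0-\xi_1}{\sqrt2}.
$$

The cone is then given by $a_i,a_i'\ge0$ and $2a_ia_i'\ge\|t_i\|^2$. Put $t=(t_1;\dots;t_r)$.

Fix an integer $N$ with $1\le N\le(n-n_1)/6$. Let $j_0$ be the least index with $\sum_{i\le j_0}(n_i-2)\ge N$. Since $n_i-2\ge n_i/3$, we have $j_0\le j(3N)$. Also,

$$
\sum_{i=2}^r(n_i-2)\ge2N,\qquad \sum_{i=2}^{j_0}(n_i-2)\le\sum_{i=1}^{j_0-1}(n_i-2)<N .
$$

So the $t$-space contains an $N$-dimensional coordinate subspace $X_+$ within the first $j_0$ blocks, and another one, $X_-$, within the remaining blocks. Let $X=X_+\oplus X_-$, and let $\Pi$ be the orthogonal projector onto $X_+$.

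Fix $g\in X$ with $\|g\|=\rho/24$, and set

$$
\delta=\frac{\rho}{2\sqrt{j(3N)}},\qquad
\gamma_i=\begin{cases}1+\delta,& i\le j_0,\\ 1,& i>j_0.\end{cases}
$$

Let $U:X\to R^N$ have orthonormal rows, and extend it by zero on the other $t$-coordinates. Our program is

$$
\min\ \sum_i\gamma_ia_i'+g^Tt\qquad\text{s.t.}\quad a_i=1\ \ (1\le i\le r),\quad Ut=0,\quad x\in K.\tag{15}
$$

The starting point is $x_i^0=(1,0,0)$, $z_i^0=(0,1,0)$, $y^0=0$, $\mu^0=0$. None of $b,c,u_0$ depends on $U$. On $X$, define

$$
P=I-U^TU,\qquad M=I+\delta\Pi P,\qquad h=M^{-1}g.\tag{16}
$$

**Lemma 7.** *For every $U$, the instance (15) belongs to $\mathcal P(K,\kappa,\rho)$, and the $t$-part $t^*$ of its solution satisfies $h=g+\delta\Pi t^*$. Each call can be simulated by one product with $U$ followed by one product with $U^T$.*

*Proof.* Put $t^*=-Ph$, so that $h=g+\delta\Pi t^*$. With $\chi_i=\|t_i^*\|^2/2$, define

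$$
x_i^*=(1,\chi_i,t_i^*),\qquad z_i^*=\gamma_i(\chi_i,1,-t_i^*),\qquad y^*=\left((-\gamma_i\chi_i)_{i\le r};\,Uh\right).
$$

The vectors $x_i^*$ and $z_i^*$ lie in the cone and are orthogonal, and $Ut^*=0$. The $a$- and $a'$-parts of the dual equation are immediate. Its $t$-part is

$$
U^TUh-(I+\delta\Pi)t^*=Mh=g .
$$

So $u^*$ is a zero of $F$. Since $\|t^*\|\le\|h\|\le2\|g\|=\rho/12$ and $\gamma_i\le3/2$, adding the errors in $x$, $z$, and $y$ gives

$$
\|u^*-u_0\|\le\tfrac32\|h\|+\left(\delta\sqrt{j_0}+\tfrac94\|h\|\right)+\tfrac74\|h\|\le\rho .
$$

This is (H3). As $x_i^0+z_i^0=\sqrt2e$, the spectral values of $x_i^*+z_i^*$ are within $2\rho$ of $\sqrt2$. This gives (H1).

At $u_0$, the derivative of block $i$ of $\varphi$ is $\xi_i+\zeta_i-(x_i^0\circ\xi_i+z_i^0\circ\zeta_i)/\sqrt2$. Hence, with $\eta=(\eta_a;\eta_t)$,

$$
B_0(\xi,\eta,\zeta,\nu)=\left(\xi_a,\ U\xi_t;\ \ \eta_a+\zeta_a,\ \zeta_{a'},\ U^T\eta_t+\zeta_t;\ \ \zeta_a,\ \xi_{a'},\ \tfrac12(\xi_t+\zeta_t);\ \ \nu\right).\tag{17}
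$$

Split the $t$-space into $\ker U$ and $\operatorname{range}U^T$. In suitable orthonormal bases, (17) is a direct sum of copies of

$$
(1),\qquad \begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad \begin{pmatrix}0&1\\ \frac12&\frac12\end{pmatrix},\qquad \begin{pmatrix}1&0&0\\0&1&1\\ \frac12&0&\frac12\end{pmatrix}.
$$

These matrices have Frobenius norm below 2, and their inverses have Frobenius norm at most $\sqrt{12}<4$. Proposition 1, centered at $(x_i^0,z_i^0,0)$, gives $\|J-B_0\|\le L\rho\le1/20$. Thus $\|J\|\le3$ and $\|J^{-1}\|\le5$, which is (H2).

The simulation of (O1) is clear. For (O2), the only equations of (17) that are coupled through $U$ are

$$
U\xi_t=w_1,\qquad U^T\eta_t+\zeta_t=w_2,\qquad \xi_t+\zeta_t=2w_3 .
$$

Their solution is $\eta_t=w_1-U(2w_3-w_2)$, $\zeta_t=w_2-U^T\eta_t$, $\xi_t=2w_3-\zeta_t$. □

**Lemma 8.** *Let $q\ge2$ and $N\ge6q$, and let $U:X\to R^N$ be uniformly distributed among the maps with orthonormal rows. Suppose that a deterministic procedure makes $q$ products with $U$ and $q$ products with $U^T$, alternately and adaptively. With probability at least $1-2^{-q}$, every vector $\hat h\in X$ that it multiplies by $U$ satisfies*

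$$
\|\hat h-h\|\ge\frac23\left(\frac{\delta}{608}\right)^q\|g\| .
$$

*Proof.* (i) *The revealed information.* We maintain subspaces $V\subset X$ and $Y\subset R^N$, initially zero, such that $UV=Y$ and $U^TY\subset V$. The restrictions $U|_V$ and $U^T|_Y$ are known. In particular, $PV\subset V$.

For a product with $U$, let $v$ be the normalized component of the query orthogonal to $V$. Reveal $Uv$ and $Pv$, add $v$ and $Pv$ to $V$, and add $Uv$ to $Y$.

For a product with $U^T$, let $\eta$ be the normalized component of the query orthogonal to $Y$. Reveal $U^T\eta$, add it to $V$, and add $\eta$ to $Y$.

If the component is zero, use any unit vector of the orthogonal complement, chosen from the past data. In all cases the revealed data determine the answer to the query.

Conditionally on these data, $U:V^\perp\to Y^\perp$ is uniformly distributed among the maps with orthonormal rows. This follows by induction on the products. Indeed, the data and the distribution are unchanged by $U\mapsto O_1UO_2$, where the orthogonal maps $O_1,O_2$ fix $Y,V$ pointwise, and these transformations act transitively on the matrices consistent with the data. At all times $\dim V\le3q\le N/2$ and $\dim Y\le2q$.

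We will use the following fact. Let $w$ be uniform on the unit sphere of a space of dimension $l'\le2N$, and let $\omega$ be its projection onto a fixed subspace of dimension $l\ge N/2$. Then $\|\omega\|^2$ has a beta distribution, and since $N\ge12$,

$$
\mathbb E\|\omega\|^{-2}=\frac{l'-2}{l-2}\le6.\tag{18}
$$

(ii) *A volume.* For an orthonormal basis $f_1,\dots,f_l$ of $V$, let $\Omega(V)$ be the volume of the parallelepiped spanned by $g,Mf_1,\dots,Mf_l$. It does not depend on the basis, and initially it equals $\|g\|$.

Before each product, define $Z_\pm$ as the subspace of $X_\pm$ orthogonal to $g$ and $V$. For a product with $U$, require orthogonality to $v$ as well. Then $\dim Z_\pm\ge N-3q\ge N/2$.

The space $Z=Z_+\oplus Z_-$ is invariant under $\Pi$. Since $MV\subset V+\Pi V$, it is orthogonal to $g$ and $MV$. Therefore, when orthonormal vectors are appended to the basis of $V$, the volume $\Omega$ is multiplied by at least the volume spanned by the projections onto $Z$ of their images under $M$.

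(iii) *A product with $U$.* Put $\alpha=\|Uv\|^2$ and $s=\sqrt{\alpha(1-\alpha)}$. Almost surely $s>0$, and

$$
Pv=(1-\alpha)v+sw,\qquad Pw=sv+\alpha w ,
$$

where $w$ is a unit vector orthogonal to $V$ and $v$. By (i), $w$ is conditionally uniform among such vectors and independent of $\alpha$. The appended vectors are $v$ and $w$.

Let $\omega_\pm$ be the projection of $w$ onto $Z_\pm$. The projections of $Mv$ and $Mw$ onto $Z$ are

$$
\delta s\,\omega_+\qquad\text{and}\qquad(1+\delta\alpha)\omega_++\omega_- .
$$

So $\Omega$ is multiplied by at least $\delta s\|\omega_+\|\|\omega_-\|$.

The numbers $\alpha$ and $1-\alpha$ are the squared lengths of the projections of $v$ onto two uniformly distributed subspaces of $V^\perp$. Each has dimension at least $N/2$, so (18) applies to both numbers. By independence and the Cauchy-Schwarz inequality, conditionally on the past,

$$
\mathbb E\,(s\|\omega_+\|\|\omega_-\|)^{-1}\le6\cdot6=36 .
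$$

(iv) *A product with $U^T$.* The appended vector $w=U^T\eta$ is conditionally uniform on the unit sphere of $V^\perp$, and $Mw=w$. So $\Omega$ is multiplied by at least the length of the projection of $w$ onto $Z_+$. By (18), the reciprocal of this length has conditional mean at most $\sqrt6<5/2$.

(v) *Conclusion.* For the final $V$, successive conditioning gives $\mathbb E[\|g\|/\Omega(V)]\le(90/\delta)^q$. By Markov's inequality, $\Omega(V)\ge(\delta/180)^q\|g\|$ with probability at least $1-2^{-q}$. On the other hand, $g=Mh$ and $\|M\|\le3/2$, so

$$
\Omega(V)\le(3/2)^{3q+1}\operatorname{dist}(h,V).
$$

Every vector multiplied by $U$ lies in $V$, and $180\cdot(3/2)^3<608$. This proves the lemma. □

**Theorem 9.** *Assume $\kappa\ge5$ and (9), and let $k_0$ be an integer with $1\le k_0\le(n-n_1)/72$. Then*

$$
\mathrm{err}_k\ge\rho\left(\frac{c_0\rho}{\sqrt{j(36k_0)}}\right)^k\qquad(1\le k\le k_0).\tag{19}
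$$

*Moreover, there is one instance of $\mathcal P(K,\kappa,\rho)$ on which the error $\|u_k-u^*\|$ of Algorithm A is at least the right side of (19) for all $1\le k\le k_0$.*

*Proof.* Take (15) with $N=12k_0$ and uniformly random $U$. Consider an algorithm with $k\le k_0$ calls, and fix its random seed. By Lemma 7, it can be simulated with $k$ pairs of products, adding dummy products if it stops early.

Let $\hat u$ be its output, and let $\hat t$ be the $t$-part of the primal component of $\hat u$. Append one more pair of products, in which $\hat h=g+\delta\Pi\hat t$ is multiplied by $U$. Lemma 7 gives

$$
\|\hat h-h\|\le\delta\|\hat u-u^*\| .
$$

Apply Lemma 8 with $q=k+1$. With probability at least $1-2^{-k-1}$,

$$
\|\hat u-u^*\|\ge\frac{\rho\,\delta^k}{36\cdot608^{k+1}}\ge\rho\left(\frac{c_0\rho}{\sqrt{j(36k_0)}}\right)^k,\tag{20}
$$

where we used $72\cdot608^2<10^8$. Averaging over the seed, we find a matrix $U$ for which (20) holds with probability at least $3/4$. This proves (19).

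By Theorem 5, the same argument applies to each iterate $u_k$ of Algorithm A. The distribution of $U$ is the same for all $k\le k_0$, and the failure probabilities sum to less than $1/2$. Hence one matrix $U$ works for all these $k$. □

**Corollary 10.** *Assume $\kappa\ge5$ and (9).*

*(a) There is an instance of $\mathcal P(K,\kappa,\rho)$ on which Algorithm A satisfies*

$$
\rho(c_0\rho)^k\le\|u_k-u^*\|\le\rho(C\rho)^k\qquad\text{for }1\le k\le\min\{n_1,n-n_1\}/72 .
$$

*(b) Let $K=(K^l)^r$ with $r\ge2$, and let $1\le k\le n/144$. Then $\mathrm{err}_k$ and the worst-case error of the $k$th iterate of Algorithm A both lie between*

$$
\rho\left(\tfrac17c_0\rho\min\{1,\sqrt{l/k}\}\right)^k\qquad\text{and}\qquad\rho\left(C\rho\min\{1,\sqrt{l/k}\}\right)^k .
$$

*Proof.* The upper bounds follow from Theorem 5. For (a), if the range is nonempty, take $k_0$ to be its largest integer; then $j(36k_0)=1$. For (b), take $k_0=k$, and use $n-n_1\ge n/2$ and $j(36k)=\lceil36k/l\rceil\le49\max\{1,k/l\}$. □

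For unequal cones we do not claim that Algorithm A is optimal. A different method matches Theorem 9 up to a constant factor in the number of calls.

**Lemma 11.** *Under (9), $\mathrm{err}_{p+1}=0$, and $\mathrm{err}_{3k}\le\rho(C\rho/\sqrt{j(k)})^k$ for all $k\ge1$.*

*Proof.* Consider the chord iteration

$$
u\leftarrow u-B_0^{-1}F(u)=-B_0^{-1}R(u),
$$

started at $u_0$. The argument for (12), with $E_k$ replaced by $E_0$, shows that the error bound is halved at each step. It also shows that the errors lie in $\mathcal V$ after the first step. For $v\in\mathcal U$,

$$
R(u^*+v)=-B_0u^*+J(\psi(v)-E_0v)\in-B_0u^*+J\mathcal V .
$$

So the right-hand sides span a space of dimension at most $p+1$. Make a call only when the right-hand side is linearly independent of the earlier ones. Any number of chord steps then costs at most $p+1$ calls, and hence $\mathrm{err}_{p+1}=0$.

Now put $j=j(k)$, and note that $j\le k$. After $k$ chord steps we have a point $\bar u$ with last coordinate zero and $\|\bar u-u^*\|\le2^{-k}\rho\le\rho/\sqrt j$. The block rows $\Delta_i$ of $F'(\bar u)-B_0$ can be computed without calls. By (5), $\sum_i\|\Delta_i\|^2\le9L^2\rho^2$.

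Form $B$ by adding to $B_0$ the $j-1$ block rows of largest norm. Each omitted block row has norm at most $3L\rho/\sqrt j$. On the hyperplane $\nu=0$, the block rows act on disjoint variables. Since $\|F'(\bar u)-J\|\le L\rho/\sqrt j$, we obtain

$$
\|(J^{-1}B-I)v\|\le\frac{4\Lambda\rho}{\sqrt j}\|v\|\qquad(\nu=0).
$$

The matrices $B$ and $J$ have the same last row. So $J^{-1}B$ preserves this hyperplane, and $B$ is nonsingular.

Take $k$ steps $u\leftarrow u-B^{-1}F(u)$ from $\bar u$. They stay in the hyperplane. By the identity in (12), each multiplies the error by at most $9\Lambda\rho/\sqrt j\le C\rho/\sqrt j$.

The matrix $B-B_0$ has at most $n_1+\dots+n_{j-1}<k$ nonzero rows, so $B_0^{-1}B$ is known after fewer than $k$ calls. Each step then costs one call, by (10). The total is at most $3k$. □

**Theorem 12.** *Assume $\kappa\ge5$ and (9), and let $\varepsilon>0$. Let $T(\varepsilon)$ be the least $k\ge1$ with $\mathrm{err}_k\le\varepsilon$. Let $k_\varepsilon$ be the least $k\ge1$ with $\rho(\rho/\sqrt{j(k)})^k\le\varepsilon$, and put $k^*=\min\{k_\varepsilon,\ n-n_1+1\}$. Then, for every $K$ with all $n_i\ge3$,*

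$$
\frac{k^*}{72}\le T(\varepsilon)\le9k^* .
$$

*Proof.* Since $C^2\rho\le1$, Lemma 11 gives

$$
\mathrm{err}_{6k}\le\rho\left(\frac{\rho}{j(2k)}\right)^k\le\rho\left(\frac{\rho}{\sqrt{j(k)}}\right)^k .
$$

Hence $T(\varepsilon)\le\min\{6k_\varepsilon,\ p+1\}\le9k^*$.

Conversely, let $1\le k<k^*/72$. Then $72k\le n-n_1$ and $36k<k_\varepsilon$. By Theorem 9 and $\rho\le c_0$,

$$
\mathrm{err}_k\ge\rho\left(\frac{\rho}{\sqrt{j(36k)}}\right)^{36k}>\varepsilon .
$$

So $T(\varepsilon)\ge k^*/72$. □

## 5. Examples

In this section we evaluate Theorem 12 for four cones of the same total dimension $n$, a multiple of 6. The entries of Table 1 follow from the theorem and are not numerical measurements. We fix $\kappa$ and $\rho$ as above and take $\varepsilon\le\rho^2$. The implied constants do not depend on $n$ or $\varepsilon$.

**Table 1**

| Cone $K$ | $j(k)$ for $k\le n/2$ | Order of $T(\varepsilon)$ |
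|---|---|---|
| $K^n$ | $1$ | $1$ |
| $K^{n/2}\times K^{n/2}$ | $1$ | $\min\{n,\ \log(1/\varepsilon)\}$ |
| $K^{n/2}\times(K^3)^{n/6}$ | $1$ | $\min\{n,\ \log(1/\varepsilon)\}$ |
| $(K^3)^{n/3}$ | $\lceil k/3\rceil$ | $\min\{n,\ \log(1/\varepsilon)/\log\log(1/\varepsilon)\}$ |

The table shows that the difficulty is not monotone in the number of cones. Splitting one cone into two equal parts turns the easiest case into one of the hardest order. Splitting further, into cones of dimension three, makes the problem easier again.
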